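# The sharp bias of $p$-generalized Gaussian smoothing in weakly smooth sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Black-box Langevin Monte Carlo replaces a convex potential by its $p$-generalized Gaussian smoothing, and so targets a perturbed distribution. Existing estimates of this bias use the pointwise gap between the two potentials. We determine the worst-case bias itself, for potentials with $\alpha$-Hölder gradient and every $p\ge1$. In total variation we give matching upper and lower bounds, which have three regimes in the smoothing radius $\mu$. In Wasserstein distance the bias is $O(\mu^2)$ even for non-smooth potentials, and we find the optimal dependence of the constant on the dimension and the regularization. Without regularization, the largest admissible radius at fixed total variation accuracy has order $d^{-\alpha/(2+2\alpha)}$. No choice of $p$ changes these orders.

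## 1 Introduction

Much of Bayesian computation comes down to drawing samples from a density
$$\pi(x)\propto e^{-U(x)},\qquad x\in\mathbb R^d,$$
with a convex potential $U$. Langevin Monte Carlo (LMC) does this by noisy gradient steps. When $U$ is not smooth, or only its values are available, one can follow Nesterov and Spokoiny [14] and replace it by the average $U_\mu(x)=E\,U(x+\mu\xi)$.

Chatterji, Diakonikolas, Jordan and Bartlett [6] analyzed LMC with Gaussian $\xi$. Doan, Dang and Nguyen [7] gave $\xi$ independent coordinates with density proportional to $e^{-|t|^p/p}$, and estimated the gradient from function values. The basic iteration is
$$x_{k+1}=x_k-\eta\,\frac{U(x_k+\mu\xi_k)-U(x_k)}{\mu}\,\psi(\xi_k)+\sqrt{2\eta}\,Z_k, \tag{1}$$
where $\psi(t)=t|t|^{p-2}$ acts coordinatewise and $Z_k$ is standard Gaussian. The estimator in (1) has mean $\nabla U_\mu$, so the iteration discretizes a diffusion with stationary law $\pi_\mu\propto e^{-U_\mu}$. Smaller steps and larger batches do not remove the distance between $\pi$ and $\pi_\mu$. We ask how large this distance can be, and whether $p$ affects it.

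The estimates in [6, 7] start from the supremum of $U_\mu-U$; see [15] for pointwise estimates of this kind without convexity. For an $\alpha$-Hölder gradient and a regularizer $\lambda|x|^2/2$, Lemma 3 of [7] bounds the Wasserstein bias by a quantity of order
$$\sqrt{d/\lambda}\;(\mu d^{1/p})^{(1+\alpha)/2}. \tag{2}$$
The supremum really can be of order $(\mu\sqrt d)^{1+\alpha}$, as $|x|^{1+\alpha}$ shows at the origin. This route therefore cannot pass $\mu\approx d^{-1/2}$.

Two recent works are close to ours. Bruno and Lim [5] compare $\pi_\mu$ with the Gibbs law of $U+\mu^2\Delta U/2$, for non-convex $U$ under third-order smoothness. Xin and Zhang [17] bound the bias of the Moreau envelope of a Lipschitz term linearly in the envelope parameter. They use a dimension-free pointwise gap, which convolution does not have. We know of no earlier matching bounds for the distance between $\pi$ and $\pi_\mu$.

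Theorem 1 gives such bounds, with no logarithmic loss. For $\lambda=1$ it replaces (2) by $\mu^2\sqrt d$, for every $\alpha\in[0,1]$. For small $\lambda$ it replaces (2) by
$$\mu^2\Big(d^{\frac{\alpha}{1+\alpha}}+\lambda^{-1/2}\,d^{\frac{2\alpha^2}{(1+\alpha)^2}}\Big),$$
and both exponents are optimal. It also gives the worst-case total variation bias at each radius $\mu\le1$. The gain comes from the fact that only the fluctuations of $U_\mu-U$ move the Gibbs law, and convexity limits these fluctuations.

Section 2 gives the setting and two general inequalities. Section 3 states the estimates along the smoothing path, the extremal examples and the main theorem. Section 4 concludes. The lemmas are proved in the appendix.

## 2 Weakly smooth potentials and $p$-generalized Gaussian smoothing

We write $|\cdot|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix, and $|\cdot|_q$ for the $\ell_q$ norm. The $L^2$ norm and standard deviation under the law being considered are $\|\cdot\|$ and $\operatorname{sd}$. The distances $\mathrm{TV}$ and $W_2$ are recalled in Appendix A. Fix $p\ge1$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $p$.

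The assumptions are those of [6, 7].

**A.1** $U:\mathbb R^d\to\mathbb R$ is convex.

**A.2** For some $L>0$ and $\alpha\in[0,1]$, all subgradients satisfy
$$|\nabla U(x)-\nabla U(y)|\le L|x-y|^\alpha. \tag{3}$$

**Remark 1.** The change of variable $x\mapsto L^{1/(1+\alpha)}x$ reduces to $L=1$, which we assume from now on. It multiplies $\mu$ and $W_2$ by $L^{1/(1+\alpha)}$ and $\lambda$ by $L^{-2/(1+\alpha)}$. We put $\gamma=\alpha/(1+\alpha)\in[0,\frac12]$ and $0^0=1$.

Let $\xi$ have independent coordinates with density $\varphi(t)\propto e^{-|t|^p/p}$ and variance $\sigma^2$. The smoothing $U_s(x)=E\,U(x+s\xi)$ again satisfies A.1 and A.2. For a convex function $W$, define the midpoint defect
$$M_W(x,y)=\tfrac12W(x)+\tfrac12W(y)-W\big(\tfrac{x+y}2\big).$$

The first lemma shows that functions of the gradient concentrate at unit scale, without strong convexity. Part (ii) uses Maurey's argument [13], as developed by Bobkov and Ledoux [3]. For smooth potentials, a related sub-Gaussian bound on the gradient appears in [1].

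**Lemma 1.** *(i) If $U$ is differentiable and satisfies A.1 and A.2, then*
$$|\nabla U(y)-\nabla U(x)|\le2\big[U(y)-U(x)-\langle\nabla U(x),y-x\rangle\big]^\gamma\le2\langle\nabla U(y)-\nabla U(x),y-x\rangle^\gamma,$$
$$E|\nabla U(x+s\xi)-\nabla U(y+s\xi)|^2\le16\,(1+M_{U_s}(x,y)).$$

*(ii) Let $\nu\propto e^{-W}$ with $W$ convex, and let $\varrho\ge0$ satisfy $\varrho^2\lesssim1+M_W$. If $|f(x)-f(y)|\le\Theta(y)(1+\varrho(x,y))^3$ for all $x,y$, then $\operatorname{sd}_\nu(f)\lesssim E_\nu\Theta$. In particular, if the increments of two vector fields $F,G$ are $\lesssim\varrho$, then*
$$\operatorname{sd}\langle F,G\rangle\lesssim1+\|F\|+\|G\|. \tag{4}$$

*Proof.* See Appendix B.1.

To first order, smoothing adds a multiple of the Laplacian to the potential. Its fluctuations are controlled by the following cancellations.

**Lemma 2.** *Let $V$ be smooth and strongly convex, with gradient $g$ and bounded Hessian $H$. Under the law proportional to $e^{-V}$,*
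$$\operatorname{Var}(\Delta V)\le\|H\|^2+\operatorname{Var}(|g|^2),\qquad\operatorname{Var}(2\Delta V-|g|^2)\le4\|H\|^2.$$

*Proof.* See Appendix B.2.

## 3 Smoothing bias for the regularized potential

For $0\le\lambda\le1$ let
$$\overline U(x)=U(x)+\tfrac\lambda2|x|^2,\qquad\overline\pi\propto e^{-\overline U},\qquad\overline\pi_\mu\propto e^{-\overline U_\mu}\propto e^{-U_\mu-\lambda|x|^2/2}.$$
When $\lambda=0$ we require $e^{-U}$ to be integrable. With suprema over all $U$ satisfying A.1 and A.2, define
$$\mathcal E_d(\mu)=\sup_U\mathrm{TV}(\overline\pi,\overline\pi_\mu),\qquad\mathcal K_d=\sup_U\sup_{0<\mu\le1}\frac{W_2(\overline\pi,\overline\pi_\mu)}{\mu^2}.$$
The answers are expressed through
$$R=\min\{d^{\frac1{1+\alpha}},\sqrt{d/\lambda}\},\quad S=\frac dR=\max\{d^\gamma,\sqrt{\lambda d}\},\quad T=SR^\alpha,\quad N_s=(s^2T)^\gamma. \tag{5}$$
Up to constants, $S^2$ bounds the Fisher information of $\overline\pi$ and $T$ bounds the mean of $\Delta U$. Directly from (5),
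$$\sqrt d\le R\le d,\qquad1\le N_1\le R^\alpha\le S\le T\le d^{(1+\alpha)/2}. \tag{6}$$

For the upper bounds we follow the path $s\mapsto\overline\pi_s$ and estimate its speed. Write $\dot U_s=\partial_sU_s$ and
$$\|f\|_{-1}=\sup\{\operatorname{Cov}(\phi,f):\|\nabla\phi\|\le1\}.$$

**Lemma 3.** *Let $\lambda>0$ and $0<s\le1$. Suppose also that $U$ is smooth, with bounded derivatives of each order at least two. Then $\dot U_s\ge0$, and under $\overline\pi_s$:*

*(i) $E\dot U_s\lesssim sT$;*

*(ii) $\operatorname{sd}(\dot U_s)\lesssim sS+N_s$, provided $sN_s\le1$;*

*(iii) $\|\dot U_s\|_{-1}\lesssim s\,(S+N_1/\sqrt\lambda)$.*

*Proof.* See Appendix B.3.

The lower bounds come from two kinds of potential. The first has a kink along a sphere of radius about $R$. Smoothing moves the kink by about $\mu^2d/R$.

**Lemma 4.** *For $0<\mu\le1$ we have $\mathcal E_d(\mu)\gtrsim\min\{1,\mu^2S\}$. If $d\ge400$, then $\mathcal K_d\gtrsim S$.*

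*Proof.* See Appendix B.4.

The second is a quadratic that has been flattened on the cells of a random point process. For the Wasserstein bound, the amount of flattening is coupled to one weakly confined coordinate.

**Lemma 5.** *(i) For $0<\mu\le1$ we have $\mathcal E_d(\mu)\gtrsim\min\{1,\mu^2T,\mu N_\mu\}$.*

*(ii) If $0<\lambda\sqrt d\le20N_1$, then $\mathcal K_{d+1}\gtrsim N_1/\sqrt\lambda$.*

*Proof.* See Appendix B.5.

These lemmas combine into the main result.

**Theorem 1.** *Let $p\ge1$ and $\alpha\in[0,1]$. For all $d\ge1$, $0\le\lambda\le1$ and $0<\mu\le1$,*
$$\mathcal E_d(\mu)\asymp\min\Big\{1,\ \mu^2T,\ \mu^2S+\mu(\mu^2T)^{\frac\alpha{1+\alpha}}\Big\}. \tag{7}$$
*For all $d\ge2$ and $0<\lambda\le1$,*
$$\mathcal K_d\asymp S+\lambda^{-1/2}\,T^{\frac\alpha{1+\alpha}}. \tag{8}$$
*The upper bound in (8) also holds for $d=1$. All constants depend only on $p$.*

*Proof.* We start with the upper bounds. Convolving $U$ with a narrow Gaussian preserves A.1 and A.2 and gives the regularity required in Lemma 3. These convolutions converge uniformly to $U$, so the Gibbs laws converge in both distances. We may therefore assume that regularity. The case $\lambda=0$ of (7) follows by letting $\lambda\downarrow0$.

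By (10) in Appendix A and Lemma 3(i), $\mathrm{TV}(\overline\pi,\overline\pi_\mu)\lesssim\mu^2T$. If $\mu N_\mu\le1$, Lemma 3(ii) applies at every $s\le\mu$ and gives
$$\mathrm{TV}(\overline\pi,\overline\pi_\mu)\lesssim\int_0^\mu(sS+N_s)\,ds\le\mu^2S+\mu N_\mu.$$
If $\mu N_\mu>1$, this bound is trivial. Integrating Lemma 3(iii) gives the upper bound in (8).

Since $S\le T$, the larger of the total variation bounds in Lemmas 4 and 5(i) is at least a constant times the right side of (7).

We prove the lower bound in (8) in dimension $d+1$, for $d\ge1$. The quantities in (5) change by a factor of at most two between $d$ and $d+1$. There are three cases.

- If $d<400$, Lemma 5(ii) applies and $S\le20\le20N_1/\sqrt\lambda$.
- If $d\ge400$ and $\lambda\sqrt d\le20N_1$, Lemmas 4 and 5(ii) both apply.
- If $d\ge400$ and $\lambda\sqrt d>20N_1$, then $N_1/\sqrt\lambda\le\sqrt{\lambda d}\le S$, and Lemma 4 suffices. ∎

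**Remark 2.** For $\lambda=0$ we have $S=d^\gamma$ and $T=S^2$. For $0<\alpha<1$, (7) then reads
$$\mathcal E_d(\mu)\asymp\begin{cases}\mu^2S^2,&\mu\le S^{-2/(1-\alpha)},\\ \mu(\mu S)^{2\gamma},&S^{-2/(1-\alpha)}\le\mu\le S^{-1},\\ \mu^2S,&S^{-1}\le\mu\le S^{-1/2}.\end{cases}$$
For every $\alpha\in[0,1]$, the largest radius that guarantees a fixed small accuracy has order $S^{-1/2}=d^{-\alpha/(2+2\alpha)}$. This is independent of $d$ for Lipschitz potentials and equals $d^{-1/4}$ for smooth ones. Its square has the same order, up to logarithms, as the step size found for the proximal sampler by Fan, Yuan and Chen [9].

**Remark 3.** For $\lambda=1$, (8) gives $\mathcal K_d\asymp\sqrt d$. A Wasserstein bias of $\varepsilon\le1$ therefore allows $\mu\asymp\varepsilon^{1/2}d^{-1/4}$, whereas (2) requires $\mu\lesssim\varepsilon^{2/(1+\alpha)}d^{-1/p-1/(1+\alpha)}$. Remark 2 of [7] suggests an advantage for $p<2$. For the worst-case smoothing bias, Theorem 1 shows that any such advantage is at most a constant factor.

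## 4 Conclusion

We have determined the worst-case total variation bias of $p$-generalized Gaussian smoothing and the best constant in its quadratic Wasserstein bound, each up to a factor depending only on $p$. The upper bounds can replace the pointwise estimate in any analysis that treats smoothing error and sampling error separately.

The results concern the target of the sampler, and we make no claim about optimal query complexity. The lower bound in (8) is obtained as $\mu\to0$. The worst-case Wasserstein bias at each fixed radius, and the range $\lambda>L^{2/(1+\alpha)}$, are not determined here.

## Appendix A. Distance measures

We use $\mathrm{TV}(\nu,\nu')=\sup_\Omega|\nu(\Omega)-\nu'(\Omega)|$ and $W_2(\nu,\nu')=\inf(E|X-X'|^2)^{1/2}$, the infimum being over couplings.

The Brascamp–Lieb inequality [4] states that $\operatorname{Var}f\le E\langle\nabla f,(\nabla^2V)^{-1}\nabla f\rangle$ under the law proportional to $e^{-V}$, when $\nabla^2V\succ0$. For $\lambda$-strongly convex $V$ it gives
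$$\|f\|_{-1}\le\operatorname{sd}(f)/\sqrt\lambda. \tag{9}$$

**Upper bounds.** In the setting of Lemma 3, $\partial_s\overline\pi_s=-(\dot U_s-E\dot U_s)\overline\pi_s$. By Riesz representation, this path solves a continuity equation whose velocity has $L^2(\overline\pi_s)$ norm $\|\dot U_s\|_{-1}$. That norm bounds the Wasserstein speed [2, Theorem 8.3.1]. Using also $\dot U_s\ge0$, we obtain
$$\mathrm{TV}(\overline\pi,\overline\pi_\mu)\le\int_0^\mu\min\{E\dot U_s,\operatorname{sd}\dot U_s\}\,ds,\qquad W_2(\overline\pi,\overline\pi_\mu)\le\int_0^\mu\|\dot U_s\|_{-1}\,ds. \tag{10}$$

**Lower bounds.** Put $B=U_\mu-U$. Then $d\overline\pi_\mu/d\overline\pi=e^{c-B}$ for a constant $c$. Since $|1-e^t|\ge\frac12\min\{1,|t|\}$, the triangle inequality gives
$$\iint\min\{1,|B(x)-B(x')|\}\,\overline\pi(dx)\overline\pi(dx')\le8\,\mathrm{TV}(\overline\pi,\overline\pi_\mu). \tag{11}$$
If $U$ is $C^2$ with bounded Hessian, then $B/\mu^2\to\sigma^2\Delta U/2$ boundedly as $\mu\to0$. Hence every 1-Lipschitz $\phi$ satisfies
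$$\mathcal K_d\ge\tfrac{\sigma^2}2\,|\operatorname{Cov}_{\overline\pi}(\phi,\Delta U)|. \tag{12}$$
Finally, we use Kontorovich's tensorization inequality [11]: with an absolute constant $c>0$,
$$\mathrm{TV}(\nu^{\otimes k},\nu'^{\otimes k})\ge c\min\{1,\sqrt k\,\mathrm{TV}(\nu,\nu')\}. \tag{13}$$

## Appendix B. Proofs

### B.1 Proof of Lemma 1

(i) Let $D(y,x)$ be the bracket in the statement. Write $\nabla U(y)-\nabla U(x)=re$ with $r\ge0$ and $|e|=1$. For $t>0$, convexity and (3) give
$$0\le D(y-te,x)\le D(y,x)-tr+t^{1+\alpha}.$$
Take $t=D(y,x)^{1/(1+\alpha)}$, or let $t\downarrow0$ if this is zero. This proves the first inequality. The second follows from $D(y,x)\le D(y,x)+D(x,y)$.

Since $2\gamma\le1$, we have $r^2\le4(1+D(y,x))$. Apply this from the midpoint $z$ of $x$ and $y$ to each endpoint, and use $D(x,z)+D(y,z)=2M_U(x,y)$. This gives $|\nabla U(x)-\nabla U(y)|^2\le16(1+M_U(x,y))$. Now translate by $s\xi$ and average.

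(ii) For a set $\Omega$ put $M_\Omega(x)=\inf_{y\in\Omega}M_W(x,y)$. The Prékopa–Leindler inequality states that $f_3(\frac{x+y}2)^2\ge f_1(x)f_2(y)$ for all $x,y$ implies $(\int f_3)^2\ge\int f_1\int f_2$, for nonnegative functions. Apply it to $e^{-W+2M_\Omega}$, $1_\Omega e^{-W}$ and $e^{-W}$ to get
$$\nu(e^{2M_\Omega})\,\nu(\Omega)\le1.$$
Let $f_0$ be a median of $f$. The set $\Omega=\{f\le f_0,\ \Theta\le4E\Theta\}$ has measure at least $1/4$, and
$$(f-f_0)_+\lesssim(1+M_\Omega)^{3/2}E\Theta.$$
Thus $\|(f-f_0)_+\|\lesssim E\Theta$, and the same argument applies to $-f$. For (4), take $\Theta=C(1+|F|+|G|)$. ∎

### B.2 Proof of Lemma 2

For a smooth Lipschitz vector field $F$, put $\delta F=\operatorname{div}F-\langle F,g\rangle$. Integration by parts gives
$$E[\phi\,\delta F]=-E\langle\nabla\phi,F\rangle,\qquad E(\delta F)^2=E\operatorname{tr}[(\nabla F)^2]+E\langle F,HF\rangle. \tag{14}$$
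The first identity needs only polynomial growth of $F$ and $\nabla F$, and it implies $\|\delta F\|_{-1}\le\|F\|$.

Let $\Xi=E\langle g,Hg\rangle\ge0$. By (14), $E(\delta g)^2=\|H\|^2+\Xi$ and $E[|g|^2\delta g]=-2\Xi$. Since $\Delta V=\delta g+|g|^2$,
$$\operatorname{Var}(\Delta V)=\|H\|^2-3\Xi+\operatorname{Var}|g|^2,$$
$$\operatorname{Var}(2\Delta V-|g|^2)=4\|H\|^2-4\Xi+\operatorname{Var}|g|^2.$$
The Brascamp–Lieb inequality gives $\operatorname{Var}|g|^2\le4\Xi$. Both claims follow. ∎

### B.3 Proof of Lemma 3

Put $V=U_s+\lambda|x|^2/2$, with gradient $g$ and Hessian $H$. Define
$$\varrho_0(x,y)^2=E_\xi|\nabla U(x+s\xi)-\nabla U(y+s\xi)|^2,\qquad\varrho^2=\varrho_0^2+\lambda|x-y|^2.$$
By Lemma 1(i), $\varrho^2\le16(1+M_V)$. The increments of $g$ are at most $2\varrho$. The function $s\mapsto U_s(x)$ is even and convex, so
$$0\le U_s-U\le s\dot U_s. \tag{15}$$

**Step 1: identities for the kernel.** We use Stein's integration by parts [16]. For a centered function $\zeta$ of polynomial growth, put $\zeta^\flat(t)=\varphi(t)^{-1}\int_t^\infty\zeta\varphi$. Then
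$$E[\zeta(\xi_1)u(\xi_1)]=E[\zeta^\flat(\xi_1)u'(\xi_1)].$$
This operation reverses parity. It preserves polynomial growth, because $\varphi(t+r)\le\varphi(t)e^{-r^p/p}$ for $t,r\ge0$. Let $\tau$ be the image of the identity function, so that $\tau$ is even with mean $\sigma^2$. Let $\omega=(\tau-\sigma^2)^\flat$, which is odd.

Define vector fields by
$$F^\zeta_i(x)=E_\xi[\zeta(\xi_i)\,\partial_iU(x+s\xi)],\qquad P=F^{\tau-\sigma^2},\qquad A=F^\omega.$$
Integration by parts in $\xi_i$ gives
$$\dot U_s=s\operatorname{div}F^\tau=s(\sigma^2\Delta U_s+\operatorname{div}P),\qquad P_i=s\,\partial_iA_i,\qquad s\,\partial_{ii}U_s=F_i^\psi. \tag{16}$$
For $p=2$, both $P$ and $A$ vanish.

By Cauchy–Schwarz, each of these fields has increments $\lesssim\varrho_0$. With $v(x)=\operatorname{tr}\operatorname{Cov}_\xi(\nabla U(x+s\xi))$, we also have
$$|P|^2+|A|^2+|F^\psi|^2+s^2|\nabla^2U_s|^2+s^2|\nabla P|^2\lesssim v. \tag{17}$$
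For the first three terms, this is Cauchy–Schwarz with a centered multiplier. For the last two, fix $i$. Both $s\partial_{ji}U_s$ and $s\partial_jP_i$ are expectations of $\partial_iU(x+s\xi)$ against a multiplier indexed by $j$:

- For $s\partial_{ji}U_s$ the multiplier is $\psi(\xi_j)$.
- For $s\partial_jP_i$ it is $(\tau(\xi_i)-\sigma^2)\psi(\xi_j)$ if $j\ne i$, and $\xi_i-\sigma^2\psi(\xi_i)$ if $j=i$.

In each family, the $j$th multiplier is odd in $\xi_j$ and even in the other coordinates. The multipliers are therefore centered and orthogonal, and their norms are $\lesssim1$. Bessel's inequality proves (17).

Finally, since $\omega$ is centered, we may subtract $\partial_iU(x+s\xi-s\xi_ie_i)$ inside the expectation defining $A_i$. By (3), $|A|_\infty\lesssim1$.

**Step 2: moments.** Let $X,X'$ be independent with law $\overline\pi_s$. We have $\operatorname{tr}\operatorname{Cov}X\le d/\lambda$ and $\operatorname{tr}\operatorname{Cov}(\nabla U_s,X)\le\operatorname{tr}\operatorname{Cov}(g,X)=d$. By (3), Lemma 1(i) and Jensen's inequality,
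$$E\varrho_0(X,X')^2\le\min\{(2d/\lambda)^\alpha,\ 4(2d)^{2\gamma}\}\lesssim R^{2\alpha}.$$
Thus $\|F^\zeta-EF^\zeta\|\lesssim R^\alpha$ for $\zeta\in\{1,\tau\}$. Since $Eg=0$, this and (4) give
$$\|g\|\lesssim R^\alpha+\sqrt{\lambda d}\lesssim S,\qquad\operatorname{sd}(|g|^2)\lesssim S. \tag{18}$$
Also $E\operatorname{div}F^\zeta=E\langle F^\zeta-EF^\zeta,g\rangle\lesssim T$. The choice $\zeta=\tau$ proves (i). The choice $\zeta=1$ gives $E\Delta U_s\lesssim T$.

Lemma 1(i) yields $v\le E_\xi|\nabla U(x+s\xi)-\nabla U(x)|^2\le4(U_s-U)^{2\gamma}$. By (15), part (i) and (17),
$$Ev\lesssim N_s^2,\qquad\|H\|\lesssim N_s/s+\lambda\sqrt d. \tag{19}$$

**Step 3: proof of (ii).** Put $\Gamma=S+N_s/s$. Lemma 2, (18) and (19) give $\operatorname{sd}(\Delta U_s)\lesssim\Gamma$.

Write $\operatorname{div}P=\delta P+\langle P,g\rangle$. By (4), $\operatorname{sd}\langle P,g\rangle\lesssim\Gamma$ and $\||P|^2\|\lesssim1+N_s^2$. The hypothesis $sN_s\le1$ gives $1+N_s^2\le\Gamma$. Hence (14) gives
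$$E(\delta P)^2\le\|\nabla P\|^2+\||P|^2\|\,\|H\|\lesssim\Gamma^2.$$
With (16), this proves (ii).

**Step 4: the Laplacian in (iii).** Put $D=N_1+\lambda\sqrt d$, so that $D\ge1$ and $D/\sqrt\lambda\le S+N_1/\sqrt\lambda$. We separate scales by the Gaussian augmentation used in the proximal sampler [12].

Let $Y=X+Z$ with $Z$ independent and standard Gaussian. Write $\pi_y$ for the law of $X$ given $Y=y$, and $\tilde\phi(y)=\pi_y(\phi)$. The law of $Y$ has a smooth strongly convex potential $\tilde V$, with gradient $\tilde g$ and Hessian $\tilde H\preceq I$. The law $\pi_y$ is 1-strongly log-concave, and $\nabla\tilde\phi=\operatorname{Cov}(\phi,X\mid Y)$. Therefore
$$|\nabla\tilde\phi|^2\le\operatorname{Var}(\phi\mid Y)\le E[|\nabla\phi|^2\mid Y]. \tag{20}$$
Let $w(Y)=\operatorname{tr}\operatorname{Cov}(g\mid Y)$. Applying (20) to each $g_i$ gives $|\tilde H|^2\le w$. We claim that
$$Ew\lesssim D^2,\qquad\operatorname{sd}(w)\lesssim D. \tag{21}$$

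Integration by parts under $\pi_Y$ gives
$$E[\Delta U_s\mid Y]=\operatorname{tr}\operatorname{Cov}(\nabla U_s,\nabla U_s+(1+\lambda)X\mid Y)\ge\operatorname{tr}\operatorname{Cov}(\nabla U_s,X\mid Y).$$
Apply Lemma 1(i) to $U_s$ at two independent samples from $\pi_Y$. This yields
$$w\lesssim E[\Delta U_s\mid Y]^{2\gamma}+\lambda^2d,$$
and the first claim follows from $E\Delta U_s\lesssim T$.

For the second claim, fix $y,y'$ and put $u=|g-\tilde g(y')|$. Under $\pi_{y'}$, the mean of $u$ is at most $\sqrt{w(y')}$, and its standard deviation is $\lesssim1$ by Lemma 1(ii). So $\Omega=\{u\le\sqrt{w(y')}+C\}$ has $\pi_{y'}(\Omega)\ge\frac12$ for a suitable $C$.

Put $M_\Omega=\inf_{x'\in\Omega}M_V(\cdot,x')$ and $W_y(x)=V(x)+|x-y|^2/2$. The quadratic is jointly convex in $(x,y)$. Prékopa–Leindler therefore applies to $e^{-W_y+2M_\Omega}$, $1_\Omega e^{-W_{y'}}$ and $e^{-W_{(y+y')/2}}$, and gives
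$$\pi_y(e^{2M_\Omega})\,\pi_{y'}(\Omega)\le e^{2M_{\tilde V}(y,y')}.$$
By Jensen's inequality, $\pi_y(M_\Omega)\le1+M_{\tilde V}(y,y')$. Moreover $u\le\sqrt{w(y')}+C'(1+M_\Omega)^{1/2}$ everywhere. Hence
$$\sqrt{w(y)}\le\pi_y(u^2)^{1/2}\le\sqrt{w(y')}+C''(1+M_{\tilde V}(y,y'))^{1/2}.$$
Now (4), under the law of $Y$ and with $F=G=\sqrt w$, proves (21).

Put $\tilde Q=2\Delta\tilde V-|\tilde g|^2$. Lemma 2 and (21) give $\operatorname{sd}\tilde Q\lesssim D$. With $\tilde\delta$ the analogue of $\delta$ for $\tilde V$, we have
$$\Delta V=\delta g+|g|^2,\qquad E[|g|^2\mid Y]=w+\tilde Q-2\tilde\delta\tilde g.$$
Consequently
$$\operatorname{Cov}(\phi,\Delta V)=-E\langle\nabla\phi,g\rangle+E\operatorname{Cov}(\phi,|g|^2\mid Y)+2E\langle\nabla\tilde\phi,\tilde g\rangle+\operatorname{Cov}(\tilde\phi,w+\tilde Q).$$
Let $\|\nabla\phi\|\le1$. The first three terms are $\lesssim S$ by (18) and (20). The last is $\lesssim D/\sqrt\lambda$, because $\operatorname{sd}\tilde\phi\le\operatorname{sd}\phi\le\lambda^{-1/2}$. Thus $\|\Delta U_s\|_{-1}\lesssim S+D/\sqrt\lambda$.

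**Step 5: the non-Gaussian term in (iii).** Write $\circ$ for the coordinatewise product and $\mathbf 1$ for the all-ones vector. By (16),
$$\operatorname{div}P=\delta(P+sA\circ g)-\langle A,F^\psi+s\lambda\mathbf 1\rangle+\Phi,\qquad\Phi=s\sum_iA_ig_i^2. \tag{22}$$
Integration by parts gives $Eg_i^4=3E[g_i^2H_{ii}]$, so $Eg_i^4\le9EH_{ii}^2$. By (19), $s\||g|_4^2\|\lesssim D$. Since $|A|_\infty\lesssim1$,
$$|A\circ g|\le|A|_4|g|_4\lesssim|A|+|g|_4^2.$$
The field inside $\delta$ in (22) therefore has norm $\lesssim D$. The inner product in (22) has standard deviation $\lesssim D$ by (4).

For the last term, put $a=A(x)-A(y)$ and $b=g(x)-g(y)$. Then
$$\Phi(x)-\Phi(y)=s\sum_i\big[a_i(g_i(y)+b_i)^2+A_i(y)(2g_i(y)b_i+b_i^2)\big].$$
Since $|a|,|b|\lesssim\varrho$, Lemma 1(ii) applies with $\Theta=C(1+|A|+s|g|_4^2)$ and gives $\operatorname{sd}\Phi\lesssim D$. By (9) and (14), $\|\operatorname{div}P\|_{-1}\lesssim D/\sqrt\lambda$. Together with Step 4 and (16), this proves (iii). ∎

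### B.4 Proof of Lemma 4

**Conventions, also used in B.5.** All our examples have gradient with Hölder constant at most $\frac12$. They can be extended to higher dimension by adding $\frac15\sqrt{1+|x'|^2}$ in the new coordinates. Both Gibbs laws are then products, so neither distance decreases.

A $\Lambda$-Lipschitz map bounded by $G$ has $\alpha$-Hölder constant at most $2\Lambda^\alpha G^{1-\alpha}$. Fix a small absolute constant $\epsilon$ and put
$$\beta=\epsilon R^{\alpha-1}=\epsilon T/d,\qquad\ell=(\beta+\lambda)^{-1/2},\qquad\text{so that}\quad\epsilon d/R^2\le\ell^{-2}\le2d/R^2\le2. \tag{23}$$
A $\beta$-Lipschitz map bounded by $8\beta\ell\sqrt d$ then has Hölder constant $O(\sqrt\epsilon)$.

Let $h_b$ be a smooth convex radial function equal to $|x|^2/2$ for $|x|\le b$, with $\nabla^2h_b\preceq I$ and $|\nabla h_b|\le2b$. It satisfies $0\le|x|^2/2-h_b\le(|x|-b)_+^2/2$. Let $q$ be smooth and convex on $\mathbb R$, with $q''\le1$ and $q(r)=r_+$ for $|r|\ge1$.

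**A one-dimensional example.** For $U=\frac15\sqrt{1+x^2}$, neither $U_\mu-U$ nor $U''$ is constant. So $\mathrm{TV}(\overline\pi,\overline\pi_\mu)/\mu^2$ extends to a positive continuous function of $(\mu,\lambda)\in[0,1]^2$. Hence in every dimension
$$\mathcal E_d(\mu)\gtrsim\mu^2. \tag{24}$$

**A spherical kink.** Let $d\ge400$, and let $r_0>0$ solve $r_0/\ell^2+\frac1{16}=(d-1)/r_0$. By (23), $R/3\le r_0\le\ell\sqrt d\lesssim R$, and in particular $r_0>6$. Take
$$U(x)=\beta h_{3r_0}(x)+\tfrac18q(|x|-r_0).$$
This is convex, with Hölder constant at most $O(\sqrt\epsilon)+\frac14$.

The negative log-density of $|X|$ under $\overline\pi$ is convex. Its derivative is at most $-\frac1{16}$ below $r_0-1$, at least $\frac1{16}$ above $r_0+1$, and $O(1)$ on $[r_0-3,r_0+3]$. The density is therefore $\asymp1$ on that interval.

Consider the shells
$$\Omega_-=\{-3\le|x|-r_0\le-2\},\qquad\Omega_+=\{1\le|x|-r_0\le2\}.$$
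The function $\Delta U-\beta d$ vanishes on $\Omega_-$ and equals $(d-1)/(8|x|)\gtrsim S$ on $\Omega_+$. In (12), take the difference of two nonnegative radial Lipschitz bumps supported on these shells, with equal means $\asymp1$. This gives $\mathcal K_d\gtrsim S$.

For total variation, put $e=\mu^2S$ and suppose $e\le1$. Let $z=\mu\xi$ and $B_0=U_\mu-U-\beta\sigma^2\mu^2d/2$. We have
$$|x+z|-|x|\le Y:=\frac{\langle x,z\rangle}{|x|}+\frac{|z|^2}{2|x|}.$$
So on $\Omega_-$,
$$B_0\le E(Y-1)_+\le EY^4\lesssim\mu^4+e^4\lesssim e^2.$$
Let $z_\perp$ be the part of $z$ orthogonal to $x$. On $\Omega_+$, the bound $q(r)\ge r$ gives
$$B_0\ge\tfrac18E(|x+z|-|x|)-E(|z|-r_0)_+^2\ge\frac1{16}E\frac{|z_\perp|^2}{|x|+|z|}-\frac{E|z|^4}{r_0^2}\ge ce-Ce^2.$$
The last step uses Cauchy–Schwarz and $\mu\sqrt d\le R$. By (11), $\mathrm{TV}\gtrsim e$ whenever $e\le c_0$, for a constant $c_0>0$.

If $d<400$, or if $\mu^2>c_0/20$, then (24) already proves the lemma. In the remaining case with $e>c_0$, lower the dimension until $\mu^2S\in[c_0/2,c_0]$. The dimension stays at least 400, since $S\le20$ there. Extend the resulting example back to dimension $d$. ∎

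### B.5 Proof of Lemma 5

**The construction.** Fix $t\in(0,1]$ and a small absolute constant $\kappa$. Put
$$k=\big\lceil(tT/N_t)^2\big\rceil=\big\lceil(Tt^{1-\alpha})^{\frac2{1+\alpha}}\big\rceil,\quad m=\lfloor d/k\rfloor,\quad\rho=\kappa tm,\quad\theta=\rho^2/m,\quad b=\ell\sqrt m.$$
By (6), $t^2S^2\le k\le d$. With (23), this gives
$$\theta\le2\kappa^2\ell^2,\qquad\rho\le2\kappa b,\qquad\beta\theta\le2\kappa^2. \tag{25}$$

Let $f^*$ be the random function on $\mathbb R^m$ from Lemma 6 below. Let $0\le\chi\le1$ be a smooth cutoff equal to 1 on $|x|\le3b$ and to 0 on $|x|\ge4b$, with gradient $O(1/b)$ and Hessian $O(1/b^2)$ in operator norm. Put $f=\chi f^*$. For small $\kappa$,
$$|\nabla f|\le2\rho,\qquad-2I\preceq\nabla^2f\preceq101mI,\qquad|\Delta f|\le|\Delta f^*|+m.$$
For $0\le a\le\beta/2$, the function $U^a=\beta h_{4b}+af$ is convex. Put $V_a=U^a+\lambda|x|^2/2$ and $\nu_a\propto e^{-V_a}$.

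We use the potential $\sum_{j\le k}U^a(x_j)$ on $(\mathbb R^m)^k$. Its gradient has Hölder constant at most
$$O(\sqrt\epsilon)+C\beta m(t\sqrt k)^{1-\alpha}\le O(\sqrt\epsilon)+C\epsilon Tt^{1-\alpha}k^{-\frac{1+\alpha}2}=O(\sqrt\epsilon). \tag{26}$$

The identity $\nu_0\langle x,\nabla V_0\rangle=m$ and Markov's inequality give $\nu_0(|x|\le2b)\ge\frac34$. The density of $\nu_0$ is at most $(2\pi\ell^2)^{-m/2}$, so any ball of radius $6\rho$ has mass at most $(10\rho/b)^m$. Thus, for small $\kappa$,
$$\nu_0^{\otimes2}\{|x|,|x'|\le2b,\ |x-x'|>6\rho\}\ge\tfrac12. \tag{27}$$

**Proof of (i).** Take $t=K\mu$ with a large constant $K$. By (24) we may assume $K\mu\le1$.

The stationary field $B^*=f^*_\mu-f^*$ has mean zero. Since $\nabla^2f^*\succeq-I$,
$$f^*(\mu\xi)-f^*(0)\ge\mu\langle\nabla f^*(0),\xi\rangle-\mu^2|\xi|^2/2.$$
This has two consequences. First, $B^*\ge-\sigma^2\mu^2m/2$. Second, the left side has $L^2$ norm at least $\mu\sigma\rho/15-C\mu^2m$, which is $\gtrsim\mu\rho$ for large $K$. Using stationarity and $f^*\ge0$,
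$$\sqrt2\,\theta\,\|B^*_-\|\ge-E[B^*(0)f^*(0)]=\tfrac12E(f^*(\mu\xi)-f^*(0))^2\gtrsim\mu^2\rho^2.$$
So the negative part $B_-^*$ has both $L^2$ norm and supremum of order $\mu^2m$. There is therefore $c_1>0$, independent of large $K$, such that
$$\mathbb P(B^*(0)\le-4c_1\mu^2m)\ge c_1.$$

Define the local version
$$\hat B(x)=E_\xi\big[(f^*(x+\mu\xi)-f^*(x))1_{\{|\mu\xi|\le\rho\}}\big].$$
For $|x|\le2b$, it differs from each of $B^*(x)$ and $(f_\mu-f)(x)$ by at most $2E|\mu\xi|^4/\rho^2\le C\mu^2/(\kappa K)^2$. Fix $K$ so that this is at most $c_1\mu^2m/2$.

Now $\|B^*\|\le3\theta\lesssim\mu^2m$ and $EB^*_+=EB^*_-\gtrsim\mu^2m$. By Cauchy–Schwarz, $\mathbb P(B^*(0)\ge0)\ge c_2$ for a constant $c_2>0$.

For a pair $(x,x')$ as in (27), $\hat B(x)$ and $\hat B(x')$ are independent. So, with probability at least $c_1c_2$,
$$(f_\mu-f)(x')-(f_\mu-f)(x)\ge2c_1\mu^2m.$$
By (25) and Markov's inequality, we may also require $\beta f(x),\beta f(x')\le C$ while losing at most half of this probability.

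Take $a=\beta/2$ and $\nu=e^{-af}\nu_0$. By Fubini's theorem, some realization of $f$ satisfies
$$\iint\min\{1,a|(f_\mu-f)(x')-(f_\mu-f)(x)|\}\,d\nu\,d\nu\gtrsim\min\{1,\beta\mu^2m\}.$$
The measure $\nu$ is dominated by both $\nu_0$ and $\nu_a$. Also $a(f_\mu-f)=(U^a_\mu-U^a)-(U^0_\mu-U^0)$. By (11), one of $U^0$ and $U^a$ has total variation bias $\gtrsim\min\{1,\beta\mu^2m\}$.

Use that potential in all $k$ blocks and apply (13). Since
$$\sqrt k\,\beta\mu^2m\asymp\mu^2T/\sqrt k\gtrsim\min\{\mu^2T,\mu N_\mu\},$$
part (i) follows.

**Proof of (ii).** Take $t=1$ and write $N=N_1$. The definitions and the hypothesis give
$$\beta m\sqrt k\le\epsilon N,\qquad\beta m\sqrt k\asymp N,\qquad\sqrt d/\ell^2\lesssim N. \tag{28}$$

*Step 1: choice of $f$.* By Lemma 6, the random variable $\nu_0(|\nabla f|^2)\in[0,4\rho^2]$ has mean at least $3\rho^2/400$. Combining this with Markov's inequality, fix a realization for which
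$$\nu_0(|\nabla f|^2)\ge c\rho^2,\qquad\nu_0(f^4)\le C\theta^4,\qquad\nu_0((\Delta f)^2)\le Cm^2.$$
Here $c$ and $C$ are absolute and do not depend on $\kappa$. By (25), $\nu_a\le(1+C\kappa^2)\nu_0$ for $0\le a\le\beta/2$, and so $\mathrm{TV}(\nu_a,\nu_0)\le C\kappa^2$.

Put $Q_0=2\Delta V_0-|\nabla V_0|^2$ and $G_0=\Delta V_0-|\nabla V_0|^2$. We have $\nabla^2V_0\preceq\ell^{-2}I$. By Lemma 2 and (14), the functions $Q_0$, $G_0$ and $\Delta V_0=Q_0-G_0$ all have standard deviation at most $C\sqrt m/\ell^2$ under $\nu_0$, and hence under each $\nu_a$.

*Step 2: the Fisher information varies with $a$.* Let $\mathcal I(a)=k\,\nu_a(\Delta V_a)$. Expanding $\nu_a(|\nabla V_a-\nabla V_0|^2)$ and integrating by parts gives
$$\mathcal I(a)/k=a^2\nu_a(|\nabla f|^2)+\nu_a(Q_0).$$
By (25),
$$\Big|\frac{d^2}{da^2}\nu_a(Q_0)\Big|=\big|\nu_a[(f-\nu_af)^2(Q_0-\nu_aQ_0)]\big|\le C\theta^2\sqrt m/\ell^2\le C\kappa^2\rho^2.$$
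So for sufficiently small $\kappa$,
$$\mathcal I(\beta/2)-2\mathcal I(\beta/4)+\mathcal I(0)\ge k(\beta/4)^2(2c-C\kappa^2)\rho^2\gtrsim N^2.$$
Divide $[0,\beta/2]$ into steps of length $\eta=\beta/(4\lceil N\rceil)$. For one of these steps, $[a,a+\eta]$,
$$|\mathcal I(a+\eta)-\mathcal I(a)|\gtrsim N. \tag{29}$$

*Step 3: moments.* Put $u(x)=\eta\sum_jf(x_j)$. By (28), $\eta m\sqrt k\le1$ and $|\nabla u|\le\epsilon$. Under $\nu_{a'}^{\otimes k}$, for any $a'\in[0,\beta/2]$, we claim that
$$\operatorname{sd}(u)\lesssim1,\qquad\operatorname{sd}\Big(\sum_j\Delta V_{a'}(x_j)\Big)\lesssim N,\qquad\|\Delta u\|\lesssim N. \tag{30}$$
Independence, Step 1 and (28) give the first two bounds, as well as $\operatorname{sd}(\Delta u)\lesssim1$.

For the mean of $\Delta u$, let $\bar f=\int_0^fe^{-a'r}\,dr\in[0,f]$. Two integrations by parts give
$$\nu_{a'}(\Delta f)=a'\nu_{a'}(|\nabla f|^2)-\frac{\nu_0(\bar fG_0)}{\nu_0(e^{-a'f})}.$$
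Since $\nu_0(G_0)=0$, this is $O(\beta m^2+m^{3/2}/\ell^2)$. Multiplying by $\eta k$ and using (28) completes the proof of (30).

*Step 4: coupling to a further coordinate.* For $z\in\mathbb R$ define
$$U^{[z]}(x,y)=\sum_jU^a(x_j)+q(r),\qquad r=u(x)-z-\epsilon\sqrt\lambda\,y,\qquad y\in\mathbb R.$$
Its Hessian is the sum of the blocks $\nabla^2U^{a+\eta q'(r)}(x_j)$ and a positive semidefinite matrix of rank at most one, so it is convex. Its gradient has Hölder constant $O(\sqrt\epsilon)$, by (26), $|\nabla r|\le2\epsilon$ and $0\le q',q''\le1$.

Let $J(z)$ be the mean of $\Delta U^{[z]}$ under the regularized Gibbs law of $U^{[z]}$. After the substitution $y'=y+z/(\epsilon\sqrt\lambda)$, the parameter $z$ appears only in the regularizer. By (12),
$$|J'(z)|=\frac{\sqrt\lambda}\epsilon\,\big|\operatorname{Cov}(y,\Delta U^{[z]})\big|\lesssim\sqrt\lambda\,\mathcal K_{d+1}. \tag{31}$$

For a large constant $\Lambda$, put $z_+=\nu_a^{\otimes k}(u)+\Lambda$. At $z_+$, the Gibbs law has density proportional to $e^{-q(r)}\le1$ with respect to $\nu_a^{\otimes k}\otimes\mathcal N(0,1/\lambda)$. By (30) and Chebyshev's inequality, the event $\{r>-1\}$ has probability $O(\Lambda^{-2})$ under this product law.

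Off that event, the weight is 1 and $\Delta U^{[z_+]}=\sum_j\Delta V_a(x_j)-\lambda km$. On the event, the Laplacian differs from this expression by at most $|\Delta u|+1$. Cauchy–Schwarz and (30) give
$$J(z_+)=\mathcal I(a)-\lambda km+O(N/\Lambda).$$

Put $z_-=\nu_{a+\eta}^{\otimes k}(u)-\Lambda$. Repeat the argument with the product law $\nu_{a+\eta}^{\otimes k}\otimes\mathcal N(\epsilon/\sqrt\lambda,1/\lambda)$, the weight $e^{r-q(r)}\le1$ and the event $\{r<1\}$. This gives
$$J(z_-)=\mathcal I(a+\eta)-\lambda km+O(N/\Lambda).$$

The derivative of $\nu_{a+s\eta}^{\otimes k}(u)$ in $s$ is $-\operatorname{Var}u$, so $|z_+-z_-|\lesssim\Lambda$ by (30). Now (29) and (31) give
$$N\lesssim N/\Lambda+\Lambda\sqrt\lambda\,\mathcal K_{d+1}.$$
Choosing $\Lambda$ large proves (ii). ∎

### B.6 Additional lemma

**Lemma 6.** *Let $m\ge1$, $\rho>0$ and $\theta=\rho^2/m$. There is a stationary smooth random function $f^*:\mathbb R^m\to[0,\rho^2/2]$ with the following properties.*

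*(a) $|\nabla f^*|\le\rho$ and $-I\preceq\nabla^2f^*\preceq100mI$.*

*(b) $Ef^*(0)^j\le j!\,\theta^j$ for integers $j\ge1$, $E|\nabla f^*(0)|\ge\rho/10$, and $E(\Delta f^*(0))^2\le200m^2$.*

*(c) Its restrictions to two sets at distance more than $4\rho$ are independent.*

*Proof.* Let $\mathcal C$ be a homogeneous Poisson process with one expected point in each ball of radius $\rho$. Put
$$f^\circ(x)=\tfrac12\big(\rho^2-\operatorname{dist}(x,\mathcal C)^2\big)_+.$$
This function is $\rho$-Lipschitz. The function $f^\circ+|x|^2/2$ is convex, since it is the supremum of $|x|^2/2$ and a family of affine functions. Also
$$\mathbb P(f^\circ(x)>u)\le(1-2u/\rho^2)_+^{m/2}\le e^{-u/\theta}.$$

Let $r=\rho/(100\sqrt m)$. Obtain $f^*$ by convolving $f^\circ$ with the uniform law on the ball of radius $r$, as in [8], and then with a smooth probability density supported in that ball. Property (c), the gradient bound, the lower Hessian bound and the moment bounds on $f^*$ follow immediately.

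A ball $\mathbb B$ of radius $r'$ satisfies
$$\operatorname{vol}(\mathbb B\,\triangle\,(\mathbb B+z))\le\frac{\sqrt m\,|z|}{r'}\operatorname{vol}(\mathbb B), \tag{32}$$
because the volumes of the unit balls in dimensions $m-1$ and $m$ have ratio at most $\sqrt m/2$. Taking $r'=r$ shows that $\nabla f^*$ has Lipschitz constant at most $\rho\sqrt m/r=100m$.

By stationarity and integration by parts, $E\Delta f^*=0$ and $E(\Delta f^*)^2=E|\nabla^2f^*|^2$. By (a), $|\nabla^2f^*|^2\le100m(\Delta f^*+2m)$. This gives the bound on $E(\Delta f^*)^2$.

It remains to bound the gradient from below. Let $\Omega$ be the event that the ball of radius $\rho$ about 0 contains exactly one point $c$ of $\mathcal C$. Then $E[|c|1_\Omega]\ge\frac12\exp(-1)\rho$.

Fix $|z|\le2r$. By (32), with probability at least $49/50$ the balls of radius $\rho$ about 0 and $z$ contain the same points. When this happens on $\Omega$, we have $\nabla f^\circ(z)=c-z$. Hence
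$$E[|\nabla f^\circ(z)-c|1_\Omega]\le2r+2\rho/50\le3\rho/50.$$
Averaging over $z$ gives $E|\nabla f^*(0)|\ge\big(\frac12\exp(-1)-\frac3{50}\big)\rho\ge\rho/10$. Standard facts about Poisson processes used here can be found in [10]. ∎
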